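\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Stability and Generalization of Hypergraph\\
Collaborative Networks: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph collaborative networks learn from vertex and hyperedge features together.
Ng, Wu and Yip bounded the generalization gap of a single layer trained by stochastic
gradient descent. Their proof couples two training sets, estimates the mean of the gap
by exchanging samples, and controls its fluctuation by McDiarmid's inequality. In this
paper, we give a shorter proof that needs none of these three steps. We compare the
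training run with a run that skips one sample, and then bound the moment generating
function of the gap through a single covariance. The argument is self-contained and
yields the theorem under the same assumptions, at every confidence level, with a
smaller constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In citation and coauthorship data, one relation often involves many objects, and a
hypergraph is the natural way to record it. The hypergraph collaborative network (HCoN)
of \cite{wyn} predicts labels on such data from the features of both vertices and
hyperedges. A basic question is how far its testing error can exceed its training error.

Ng, Wu and Yip \cite{nwy} answered this question for one layer trained by stochastic
gradient descent (SGD) on a set $\mc{S}$ of $n$ samples. Their main theorem states that,
for every $0<\delta<1$, the generalization gap satisfies
\begin{equation}\label{eqn:nwy}
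G(\mc{S})\le\frac{\kappa}{n}
+\frac{2\kappa+\gamma_{\ell}}{\sqrt n}\cdot\sqrt{\frac{\ln\frac1\delta}{2}}
\end{equation}
with probability at least $1-\delta$. Here, $\gamma_{\ell}$ bounds the loss and $\kappa$
is the constant in \eqref{eqn:kappa} below.

Our aim is a simpler proof of \eqref{eqn:nwy}. The usual argument treats the mean of $G$
and the deviation from the mean as two problems, and solves the second with a martingale
inequality. We handle both in one calculation, in which only one sample is random.
No external result is used beyond the Cauchy--Schwarz and Markov inequalities. The
calculation also replaces the factor $2\kappa+\gamma_{\ell}$ in \eqref{eqn:nwy} by the
smaller factor $\sqrt{\gamma_{\ell}(2\kappa+\gamma_{\ell})}$.

Section~\ref{sec:related} discusses earlier proofs and the ideas that we borrow.
Section~\ref{sec:model} fixes the model and the assumptions. Section~\ref{sec:main}
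contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Bousquet and Elisseeff \cite{be} derived generalization bounds from uniform stability by
means of McDiarmid's inequality \cite{mcd}. Hardt, Recht and Singer \cite{hrs} proved the
stability of SGD by a recursion for the distance between two runs. Verma and Zhang
\cite{vz} combined these arguments for graph convolution networks, and \cite{nwy}
extended the combination to HCoNs. This is the simplest earlier route to
\eqref{eqn:nwy} that we know. We keep the recursion of \cite{hrs}, but we remove a sample
instead of replacing it. Stability under removal is the original notion of \cite{be}.
It is applied to SGD in \cite{sk,lz}, and \cite{lz} notes that it halves the constant.

The work closest to our concentration argument is that of Feldman and Vondr\'ak
\cite{fv18}. For a $(\kappa/n)$-uniformly stable algorithm, they obtain the bound
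$8\sqrt{\gamma_{\ell}(2\kappa+\gamma_{\ell})\ln(8/\delta)/n}$. The square-root dependence
on $\kappa$ is therefore theirs, as is the idea of weighting a training set by an
exponential of its gap. Their proof draws many training sets, selects one by a
differentially private mechanism, and converts an expected maximum into a tail bound.
In \cite{fv19}, they mention other derivations of this rate, including one by Weinberger
and Rakhlin that passes from a second moment bound to the moment generating function.
We have not seen those derivations. The bounds of \cite{fv19,bkz,nn1,nn2} are better
when $\kappa$ is large, and their proofs are considerably longer. As stated, the bounds
of \cite{fv18,fv19,bkz,nn1,nn2} do not give the constants in \eqref{eqn:nwy}, even when
$\kappa=0$.

We use three more known ideas. The approximation of the gap by a sum of conditionally
centered terms appears in \cite{fv18,bkz}. Our differential inequality for the moment
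generating function is of the kind that Chatterjee \cite{cha} derives from exchangeable
pairs. Differentiating an exponentially weighted mean is the textbook proof of
Hoeffding's lemma \cite[Lemma~2.2]{blm}; we apply it with a covariance in place of the
variance. Our contribution is to combine these ideas into a direct proof that loses
nothing in the constants.

\section{Hypergraph Convolution Networks}\label{sec:model}

The setting is that of \cite{nwy}, including its convention of one output per vertex.

\subsection{The Hypergraph Collaborative Network Model}

Let $H$ be the incidence matrix of a hypergraph. Let $D_V$ and $D_E$ be the diagonal
matrices of its vertex and hyperedge degrees, which are positive integers, and put
$\tilde H=D_V^{-1/2}HD_E^{-1/2}$. Given vertex features $X_V$ and hyperedge features
$X_E$, let $x_v^{\top}$ be the row indexed by the vertex $v$ in the block matrix
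\[
\bigl(\,\tilde H\tilde H^{\top}X_V\quad \tilde HD_E^{-1/2}X_E\,\bigr).
\]
The network with activation $\sigma$ and parameter vector $\theta$ outputs
$f(v\vert\theta)=\sigma(x_v^{\top}\theta)$. A row of a matrix is no longer than the
spectral norm of that matrix, and $\|D_E^{-1/2}\|_2\le1$. Hence
\[
\|x_v\|_2\le g_{\max}:=\|\tilde H\|_2\sqrt{\|\tilde H\|_2^2\,\|X_V\|_2^2+\|X_E\|_2^2}.
\]

\subsection{The Activation and Loss Functions}

The activation $\sigma$ is differentiable and $\alpha_{\sigma}$-Lipschitz, and $\sigma'$
is $\nu_{\sigma}$-Lipschitz. The loss $\ell(\hat y,y)$ is a continuous function from
$[y_{\min},y_{\max}]^2$ to $[0,\gamma_{\ell}]$. In the variable $\hat y$, it is
differentiable and $\alpha_{\ell}$-Lipschitz, with a $\nu_{\ell}$-Lipschitz derivative.

Let $\Theta$ be the set of parameters for which all outputs lie in $[y_{\min},y_{\max}]$.
As is implicit in \cite{nwy}, the SGD iterates are assumed to stay in $\Theta$, so that
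their losses are defined. This is automatic when $\sigma$ takes its values in that
interval.

\subsection{Network Outputs at a Single Vertex}

For a labeled vertex $z=(v,y)$, write $\ell_z(\theta)=\ell(f(v\vert\theta),y)$. Put
\[
L=\alpha_{\ell}\alpha_{\sigma}g_{\max},\qquad
C=(\alpha_{\ell}\nu_{\sigma}+\nu_{\ell}\alpha_{\sigma}^2)\,g_{\max}^2 .
\]
Then, on $\Theta$,
\begin{equation}\label{eqn:reg}
\ell_z\text{ is $L$-Lipschitz},\qquad \|\nabla\ell_z\|_2\le L,\qquad
\nabla\ell_z\text{ is $C$-Lipschitz}.
\end{equation}
The first property follows by composition. For the other two, write
$\nabla\ell_z(\theta)=\frac{\partial\ell}{\partial\hat y}(\sigma(d),y)\,\sigma'(d)\,x_v$
with $d=x_v^{\top}\theta$. The two scalar factors are bounded by $\alpha_{\ell}$ and
$\alpha_{\sigma}$, and are Lipschitz in $d$ with constants $\nu_{\ell}\alpha_{\sigma}$
and $\nu_{\sigma}$. Their product is therefore bounded by $\alpha_{\ell}\alpha_{\sigma}$
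and is $(\alpha_{\ell}\nu_{\sigma}+\nu_{\ell}\alpha_{\sigma}^2)$-Lipschitz in $d$.

\subsection{The SGD Algorithm}

The training set $\mc{S}=(z_1,\dots,z_n)$ consists of independent samples from a
distribution $\mc{D}$. The randomization $A=(i_1,\dots,i_T)$ consists of independent
uniform indices in $\{1,\dots,n\}$, independent of $\mc{S}$. From a fixed $\theta_0$ and
with learning rate $\eta>0$, SGD computes
\[
\theta_t=\theta_{t-1}-\eta\nabla\ell_{z_{i_t}}(\theta_{t-1}),\qquad t=1,\dots,T.
\]
With $R(\theta)=\E_{z\sim\mc{D}}[\ell_z(\theta)]$, the \emph{generalization gap} is
\[
G=G(\mc{S})=\E_A\Bigl[R(\theta_T)-\frac1n\sum_{j=1}^n\ell_{z_j}(\theta_T)\Bigr].
\]
The constant of \cite{nwy} is
\begin{equation}\label{eqn:kappa}
\kappa=\frac{2\alpha_{\ell}^2\alpha_{\sigma}^2\bigl[(1+\eta C)^T-1\bigr]}
{\alpha_{\ell}\nu_{\sigma}+\nu_{\ell}\alpha_{\sigma}^2}
=2\eta L^2\sum_{t=0}^{T-1}(1+\eta C)^t .
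\end{equation}

\section{Main Results}\label{sec:main}

We first measure the effect of skipping one sample, and then deduce the bound on the gap.

\subsection{Uniform Stability}

Let $\theta^i_t$ be the run that starts at $\theta_0$ and uses the same indices $A$, but
makes no update when $i_t=i$. This run \emph{does not depend on $z_i$}. It is an ordinary
SGD run of at most $T$ steps, so it stays in $\Theta$.

\begin{lemma}\label{lm:skip}
For every $\mc{S}$ and $i$, we have $2L\,\E_A\|\theta_T-\theta^i_T\|_2\le\kappa/n$.
\end{lemma}

\begin{proof}
If $i_t\ne i$, both runs apply the same map, which is $(1+\eta C)$-Lipschitz by
\eqref{eqn:reg}. If $i_t=i$, one run moves by at most $\eta L$ and the other stands
still. Thus
\[
\|\theta_t-\theta^i_t\|_2\le(1+\eta C)\|\theta_{t-1}-\theta^i_{t-1}\|_2
+\eta L\,\mathbf{1}\{i_t=i\}.
\]
The indicator has mean $1/n$, so
$\E_A\|\theta_T-\theta^i_T\|_2\le\frac{\eta L}{n}\sum_{t=0}^{T-1}(1+\eta C)^t$.
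\end{proof}

The stability theorem of \cite{nwy} follows at once, although we shall not need it.

\begin{theorem}[Uniform Stability]\label{thm:stab}
If $\theta_T$ and $\theta_T'$ are trained on two sets that differ only in the $i$-th
sample, then $\vert\E_A[\ell_z(\theta_T)-\ell_z(\theta_T')]\vert\le\kappa/n$ for every
$z$.
\end{theorem}

\begin{proof}
Both sets give the same $\theta^i_T$. By \eqref{eqn:reg} and Lemma~\ref{lm:skip}, both
expected losses are within $\kappa/(2n)$ of $\E_A[\ell_z(\theta^i_T)]$.
\end{proof}

\subsection{Generalization Gap}

\begin{theorem}[Generalization Gap]\label{thm:gap}
Let a single-layer HCoN be trained by $T$ iterations of SGD. For every $0<\delta<1$,
with probability at least $1-\delta$ over $\mc{S}$,
\begin{equation}\label{eqn:main}
G(\mc{S})\le\frac{\kappa}{n}
+\sqrt{\frac{\gamma_{\ell}(2\kappa+\gamma_{\ell})}{n}}\cdot
\sqrt{\frac{\ln\frac1\delta}{2}} .
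\end{equation}
Since $\gamma_{\ell}\le2\kappa+\gamma_{\ell}$, this implies \eqref{eqn:nwy}.
\end{theorem}

\begin{proof}
We may assume $\gamma_{\ell}>0$, since otherwise $G=0$. Define
\[
h(z)=\E_A[R(\theta_T)-\ell_z(\theta_T)],\qquad
h_i(z)=\E_A[R(\theta^i_T)-\ell_z(\theta^i_T)],\qquad U_i=h_i(z_i).
\]
Then $G=\frac1n\sum_jh(z_j)$. The function $R-\ell_z$ is $2L$-Lipschitz, so
Lemma~\ref{lm:skip} gives $\vert h-h_i\vert\le\kappa/n$ everywhere. Replacing each
$h(z_j)$ by $h_j(z_j)$, or each $h(z_j)$ by $h_i(z_j)$, we get
\begin{equation}\label{eqn:two}
G\le\frac{\kappa}{n}+\frac1n\sum_{j=1}^nU_j,
\qquad\quad
\Bigl\vert G-\frac{U_i}{n}-\frac1n\sum_{j\ne i}h_i(z_j)\Bigr\vert\le\frac{\kappa}{n}.
\end{equation}

Fix all samples except $z_i$, and let $\E_i$ denote the expectation over $z_i$. The
function $h_i$ is now fixed. Hence $\E_i[U_i]=0$, and $U_i$ ranges in an interval of
length $\gamma_{\ell}$. By the second part of \eqref{eqn:two}, $G$ ranges in an interval
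of length $(2\kappa+\gamma_{\ell})/n$. Consider the weighted mean
$\langle X\rangle_{\lambda}=\E_i[Xe^{\lambda G}]/\E_i[e^{\lambda G}]$. All variables are
bounded, so we may differentiate under the expectation:
\[
\frac{d}{d\lambda}\langle U_i\rangle_{\lambda}
=\langle U_iG\rangle_{\lambda}-\langle U_i\rangle_{\lambda}\langle G\rangle_{\lambda}
\le\frac{\gamma_{\ell}}{2}\cdot\frac{2\kappa+\gamma_{\ell}}{2n}=:s .
\]
The inequality holds because a covariance is at most the product of the standard
deviations, and a standard deviation is at most half the length of the range. Since
$\langle U_i\rangle_0=0$, it follows that
\[
\E_i[U_ie^{\lambda G}]\le s\lambda\,\E_i[e^{\lambda G}]\qquad\text{for }\lambda\ge0 .
\]

Now average over the other samples and use the first part of \eqref{eqn:two}:
\[
\frac{d}{d\lambda}\ln\E_{\mc{S}}[e^{\lambda G}]
=\frac{\E_{\mc{S}}[Ge^{\lambda G}]}{\E_{\mc{S}}[e^{\lambda G}]}
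\le\frac{\kappa}{n}+s\lambda .
\]
Integration from $0$ gives $\E_{\mc{S}}[e^{\lambda(G-\kappa/n)}]\le e^{s\lambda^2/2}$.
For $\epsilon>0$, Markov's inequality with $\lambda=\epsilon/s$ yields
$P(G>\kappa/n+\epsilon)\le e^{-\epsilon^2/(2s)}$. The choice
$\epsilon=\sqrt{2s\ln(1/\delta)}$ gives \eqref{eqn:main}.
\end{proof}

Let us compare this argument with the one in \cite{be,vz,nwy}. Two ingredients remain:
the SGD recursion, and the range of $G$ in one sample, which is now read off from
\eqref{eqn:two}. The perturbed training set is gone, and with it the comparison of
gradients at different samples and the separate perturbation estimates for the two risks.
The mean of $G$ needs no estimate of its own. McDiarmid's inequality is neither quoted
nor reproved. Its standard proof builds a Doob martingale, bounds the conditional range
of each increment, and applies Hoeffding's lemma $n$ times in succession. The argument
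above has no martingale and no induction over the samples, and its covariance step is no
longer than the proof of Hoeffding's lemma alone. A step of this kind is to be expected
in any proof, because for $T=0$ the bound \eqref{eqn:nwy} is Hoeffding's inequality
\cite{hoe} for the losses at $\theta_0$.

For fixed $\gamma_{\ell}$ and $\delta$, the bound \eqref{eqn:main} tends to zero whenever
$\kappa=o(n)$, as does that of \cite{fv18}, while \eqref{eqn:nwy} requires
$\kappa=o(\sqrt n)$. The hypergraph still enters only through $g_{\max}$, so the
conclusions of \cite{nwy} about normalizing the features and the incidence matrix are
unchanged.

The corollary of \cite{nwy} for hypergraph convolution networks, which propagate vertex
features only, is the case $X_E=0$ of Theorem~\ref{thm:gap}.

\begin{corollary}[Generalization Gap]
Let a single-layer hypergraph convolution network be trained by $T$ iterations of SGD,
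and define $\kappa$ by \eqref{eqn:kappa} with $g_{\max}=\|\tilde H\|_2^2\,\|X_V\|_2$.
For every $0<\delta<1$, the bounds \eqref{eqn:main} and \eqref{eqn:nwy} hold with
probability at least $1-\delta$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have derived the generalization theorem of Ng, Wu and Yip, with a smaller constant,
from one recursion and one covariance bound. The training algorithm enters the proof of
Theorem~\ref{thm:gap} only through Lemma~\ref{lm:skip}. For deeper networks or other
optimizers with a bounded loss, it would therefore be enough to estimate the effect of
skipping one sample on the expected loss.

\end{document}
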